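# A Scaling Proof of the One-Dimensional Reduction for Pricing with Conversion Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A seller knows the exact conversion rates at finitely many prices. The buyer's value distribution lies on a known bounded interval, agrees with these rates, and is either unrestricted or regular. Bahamou, Besbes and Mouchtaki (2024) showed that the worst-case revenue ratio of any randomized price can then be computed over an explicit one-parameter family of distributions. We give a simpler proof of this theorem. **Methodology/results:** We multiply a feasible demand curve by a constant, so that demand at its optimal price becomes as large as the data permit. The scaled curve lies above one member of the family and touches it at that price. The theorem follows at once, for both classes and any number of observations. The original proof's two-dimensional problem, its computation of optimal prices and its monotonicity analysis are no longer needed. **Managerial implications:** The argument explains why one family of stress tests serves every pricing policy in this model. Each feasible demand curve is matched by a member of the family under which no price earns a larger share of the optimal revenue.

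## 1 Introduction

We study a monopolist who has tried a few prices for a good and recorded the fraction of buyers who accepted each one. Many demand curves pass through these observations, and they may disagree about the best price. A natural guarantee for a pricing policy is the smallest share of the optimal revenue that it earns across all such curves.

This guarantee is an infimum over an infinite-dimensional set. The main theorem of Bahamou, Besbes and Mouchtaki (2024), henceforth BBM, replaces it with an infimum over a single number, the optimal price. Their linear program for near-optimal pricing and their analysis of price experiments both rest on this reduction. Our goal is to derive it from an elementary fact: multiplying demand by a constant changes neither the optimal price nor the share of the optimal revenue earned by any other price.

### 1.1 Main Contributions

**A proof by scaling.** We prove BBM's Theorem 1 in its original setting: values in a bounded interval, general or regular distributions, any consistent finite set of exact observations, and any randomized price.

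The idea is as follows. BBM's candidate curve $D_r$ interpolates the data together with one extra point $(r,U(r))$, where $U(r)$ is the largest feasible demand at price $r$. Take any feasible demand curve $D$ with optimal price $r$, and set $t=U(r)/D(r)\ge 1$. The curve $tD$ passes through the extra point and on or above every observation. It therefore lies above the interpolant:
$$
D_r\le t\,D,\qquad\text{with equality at } r. \tag{1.1}
$$
Moving from $D$ to $D_r$ thus multiplies the optimal revenue by exactly $t$, and the revenue of any policy by at most $t$.

**Steps that are no longer needed.** BBM first reduce to a two-dimensional problem over the optimal price and its conversion rate (their Proposition 1). This requires locating the optimal price of an interpolant (Lemma A-3). They then eliminate the conversion rate through a case-by-case monotonicity analysis (Lemma A-5). Finally, they prove a reduction for a family of regret criteria (Theorem A-1) and convert it to the ratio (Lemma A-4). Inequality (1.1) takes the place of these five results, and the regret reduction becomes a corollary.

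We still need to show that the candidates are feasible, which amounts to checking that a polygon is convex. All proofs are included, and no result of BBM is used.

### 1.2 Literature Review

Robust pricing with known support was studied by Bergemann and Schlag (2008) and by Eren and Maglaras (2010). The latter also treat observed conversion rates when values are discrete. More recently, Tang, Tao and Wang (2026) reduce the analysis of monotone, distribution-dependent pricing rules to two-parameter families, using stochastic dominance.

Regularity goes back to Myerson (1981). Its expression as convexity of $1/(1-F)$ is classical; see McAfee and McMillan (1987), Ewerhart (2013) and Schweizer and Szech (2019). Our Lemma 1 is this known fact, and its proof uses the reading of virtual values as marginal revenues (Bulow and Roberts, 1989). The resulting bound between two points of a demand curve, which underlies our Lemma 2, appears in Allouah, Bahamou and Besbes (2022, Lemma 2).

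Closest to this paper are BBM and Allouah, Bahamou and Besbes (2023). The latter prove the reduction for one observation and $\alpha$-strongly regular distributions, also by way of a two-dimensional problem. BBM report that Daei Naby et al. (2024) treat two observations under regularity, with deterministic prices. BBM's proof is the only one we know for the full statement.

The theorem, the envelopes, the candidate family and the statements of our two corollaries are all due to BBM. Inequality (1.1) can also be assembled from their lemmas. Our contribution is to obtain it directly, by applying the interpolation bound to the scaled curve, and to read off from it both the optimal price of the candidate and the comparison of ratios.

## 2 Problem Formulation

We use the model of BBM. Fix $0\le\underline v<\overline v<\infty$. A value distribution $F$ on $[\underline v,\overline v]$ is described by its demand curve $D_F(p)=\mathbb P_{v\sim F}(v\ge p)$, which is non-increasing and left-continuous. The seller's information set is
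$$
\mathcal I=\{(p_i,q_i): i=0,\dots,N+1\},\qquad \underline v=p_0<\dots<p_{N+1}=\overline v,\qquad q_0=1,\quad q_{N+1}=0 .
$$
A price that was observed several times is listed once. For a class $\mathcal C$ of distributions, the feasible ones are
$$
\mathcal C(\mathcal I)=\{F\in\mathcal C: D_F(p_i)=q_i\text{ for all } i\}.
$$

**Mechanisms and performance.** A mechanism is a probability distribution $\Psi$ over prices in $[\underline v,\overline v]$. Let
$$
\mathrm{Rev}(\Psi,F)=\int pD_F(p)\,d\Psi(p),\qquad
\mathrm{opt}(F)=\max_{p\in[\underline v,\overline v]}pD_F(p),\qquad
\mathrm{Ratio}(\Psi,F)=\frac{\mathrm{Rev}(\Psi,F)}{\mathrm{opt}(F)} .
$$
The maximum exists by upper semicontinuity. It vanishes only for the point mass at zero, whose ratio we set to $1$. Nature's problem is to minimize the ratio over $\mathcal C(\mathcal I)$. We write $\mathcal S(\mathcal I)$ for the set of prices that are optimal for some $F\in\mathcal C(\mathcal I)$.

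**Distribution classes.** The general class $\mathcal G$ imposes no restriction. A distribution belongs to the regular class $\mathcal F$ if:

- its support is an interval $[a,b]$, possibly a single point;
- it has a positive density $f$ on $(a,b)$, with any remaining mass at $b$;
- its virtual value $\phi(v)=v-D_F(v)/f(v)$ is non-decreasing on $(a,b)$.

## 3 Reduction of Nature's Problem

Section 3.1 gives a comparison principle for interpolated demand curves. Section 3.2 recalls BBM's candidates and states that they are feasible. Section 3.3 derives the reduction by scaling. Proofs are in Appendix A.

**Notation.** Throughout, $\mathcal C\in\{\mathcal G,\mathcal F\}$ and $\mathcal C(\mathcal I)$ is non-empty. In particular, the $q_i$ are non-increasing. We set $1/0=\infty$ and $1/\infty=0$, and we allow convex functions to take the value $+\infty$.

### 3.1 Shape of Demand Curves

Regularity enters only through the reciprocal of demand.

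**Lemma 1 (Reciprocal demand).**

*(i) If $F\in\mathcal F$, then $1/D_F$ is convex on $\mathbb R$.*

*(ii) Let $b\in[\underline v,\overline v]$, and let $H$ be a continuous, convex, piecewise affine function on $(-\infty,b]$ that equals $1$ on $(-\infty,\underline v]$. Then $1/H$, extended by zero beyond $b$, is the demand curve of a distribution in $\mathcal F$.*

Let $J\subset[\underline v,\overline v]\times[0,1]$ be a finite set of points with distinct prices, among them $\underline v$ and $\overline v$. Its *lower envelope* $L_J$ passes through the points of $J$. Between consecutive points $(s,q)$ and $(s',q')$ with $s<s'$, its value at $v=\theta s+(1-\theta)s'$, for $0<\theta<1$, is given by
$$
L_J(v)=q'\quad\text{if }\mathcal C=\mathcal G,
\qquad\qquad
\frac1{L_J(v)}=\frac{\theta}{q}+\frac{1-\theta}{q'}\quad\text{if }\mathcal C=\mathcal F. \tag{3.1}
$$

**Lemma 2 (Comparison).** *Let $W:[\underline v,\overline v]\to[0,\infty)$ be non-increasing. If $\mathcal C=\mathcal F$, assume also that $1/W$ is convex. If $W(s)\ge q$ for every $(s,q)\in J$, then $W\ge L_J$ on $[\underline v,\overline v]$.*

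The function $W$ may exceed $1$, and it need not pass through the points of $J$. This is what allows us to apply Lemma 2 to a multiple of a demand curve.

### 3.2 Candidate Distributions

For $0\le j\le N$ with $q_{j+1}>0$, let $\ell_j$ be the affine function through $(p_j,1/q_j)$ and $(p_{j+1},1/q_{j+1})$. Let $\ell_{-1}\equiv1$. The *upper envelope* $U$ is defined by $U(p_i)=q_i$ and, for $r\in(p_k,p_{k+1})$, by
$$
U(r)=
\begin{cases}
q_k, & \text{if }\mathcal C=\mathcal G\text{ or }q_k=0,\\[2pt]
1/\max\{\ell_{k-1}(r),\,\ell_{k+1}(r)\}, & \text{otherwise},
\end{cases} \tag{3.2}
$$
where $\ell_{k+1}$ is omitted when it is not defined. In the second case, $\ell_{k-1}(r)\ge1/q_k$, so $0<U(r)\le q_k$. The candidate associated with a price $r$ is
$$
D_r=L_{\mathcal I\cup\{(r,U(r))\}} . \tag{3.3}
$$
These are BBM's candidates, written as demand curves. Appendix B matches the two notations, including boundary cases.

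**Proposition 1 (Feasibility of the candidates).** *For every $r\in[\underline v,\overline v]$:*

*(i) $D_F(r)\le U(r)$ for all $F\in\mathcal C(\mathcal I)$;*

*(ii) $D_r$ is the demand curve of a distribution $F_r\in\mathcal C(\mathcal I)$.*

Thus $U(r)$ is exactly the largest demand at $r$ that the data allow.

### 3.3 Scaling and Main Characterization

We can now state the reduction. Identity (3.4) is BBM's Theorem 1, and (3.5) is the comparison from which we derive it.

**Theorem 1 (Reduction by scaling).** *Let $\mathcal C\in\{\mathcal G,\mathcal F\}$, and let $\mathcal I$ be an information set with $\mathcal C(\mathcal I)\neq\emptyset$. Every mechanism $\Psi$ satisfies*
$$
\inf_{F\in\mathcal C(\mathcal I)}\mathrm{Ratio}(\Psi,F)=\inf_{r\in\mathcal S(\mathcal I)}\mathrm{Ratio}(\Psi,F_r). \tag{3.4}
$$
*More precisely, for each $F\in\mathcal C(\mathcal I)$ there are $r\in\mathcal S(\mathcal I)$ and $t\ge1$ such that*
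$$
\mathrm{opt}(F_r)=t\cdot\mathrm{opt}(F)
\qquad\text{and}\qquad
\mathrm{Rev}(\Psi,F_r)\le t\cdot\mathrm{Rev}(\Psi,F)\ \text{ for all }\Psi. \tag{3.5}
$$

For an illustration, take regular values on $[0,1]$ and the single observation $(3/4,1/4)$. The uniform distribution is feasible, with demand $1-v$ and optimal price $r=1/2$. Here $U(r)=1$, so $t=2$. The candidate $D_r$ equals $1$ up to $1/2$, equals $1/(12v-5)$ on $[1/2,3/4]$, and vanishes afterwards. The scaled curve $2(1-v)$ is not the demand curve of any distribution, but it lies above $D_r$ and touches it at $1/2$.

**Regret.** Let $R_\lambda(\Psi,F)=\lambda\cdot\mathrm{opt}(F)-\mathrm{Rev}(\Psi,F)$, so that $\lambda=1$ gives absolute regret. Since $t\ge1$, scaling can only enlarge a non-negative regret. This yields BBM's Theorem A-1.

**Corollary 1.** *In the setting of Theorem 1, let $\eta$ be the value of (3.4). For every $\lambda\in[\eta,1]$,*
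$$
\sup_{F\in\mathcal C(\mathcal I)}R_\lambda(\Psi,F)=\sup_{r\in\mathcal S(\mathcal I)}R_\lambda(\Psi,F_r).
$$

**Feasible optimal prices.** Applying Lemma 2 to a curve of constant revenue makes the index set explicit. Together with Proposition 1, this recovers BBM's Proposition 2.

**Corollary 2.** *In the setting of Theorem 1, a price $r\in[\underline v,\overline v]$ belongs to $\mathcal S(\mathcal I)$ if and only if $rU(r)\ge\max_i p_iq_i$.*

## 4 Conclusion

The reduction rests on three properties. The shape restrictions survive multiplication of demand by a constant. The revenue ratio is unchanged by that multiplication. A curve of the right shape that lies above finitely many points also lies above their lower envelope. Once the candidates are known to be feasible, these properties give the theorem without solving any intermediate optimization problem. We have not revisited BBM's discretization of the seller's maximin problem, and it would be interesting to know whether scaling simplifies that analysis too.

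## References

Allouah, A., Bahamou, A. and Besbes, O. (2022), 'Pricing with samples', *Operations Research* 70(2).

Allouah, A., Bahamou, A. and Besbes, O. (2023), 'Optimal pricing with a single point', *Management Science* 69(10). arXiv:2103.05611.

Bahamou, A., Besbes, O. and Mouchtaki, O. (2024), 'Fast revenue maximization', arXiv:2407.07316. Numbering refers to the revision of May 15, 2026.

Bergemann, D. and Schlag, K. (2008), 'Pricing without priors', *Journal of the European Economic Association* 6(2–3).

Bulow, J. and Roberts, J. (1989), 'The simple economics of optimal auctions', *Journal of Political Economy* 97(5).

Daei Naby et al. (2024), working paper, as described in Bahamou, Besbes and Mouchtaki (2024, Section 1.2).

Eren, S. and Maglaras, C. (2010), 'Monopoly pricing with limited demand information', *Journal of Revenue and Pricing Management* 9.

Ewerhart, C. (2013), 'Regular type distributions in mechanism design and ρ-concavity', *Economic Theory* 53(3).

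McAfee, R. P. and McMillan, J. (1987), 'Auctions and bidding', *Journal of Economic Literature* 25(2).

Myerson, R. (1981), 'Optimal auction design', *Mathematics of Operations Research* 6(1).

Schweizer, N. and Szech, N. (2019), 'Performance bounds for optimal sales mechanisms beyond the monotone hazard rate condition', *Journal of Mathematical Economics* 82.

Tang, Z. G., Tao, Y. and Wang, S. (2026), 'Pricing with an informed buyer', arXiv:2602.18038.

## Appendix A: Proof of Results in Section 3

**Proof of Lemma 1.** (i) Write $D=D_F$, and let $[a,b]$ be the support of $F$. We must check the convexity inequality for $1/D$ at any three points $x<s<y$. If $s\ge b$, it holds because $1/D(y)=\infty$. If $s<b$, it suffices to find a supporting line at $s$. For $s\le a$, the constant $1$ is such a line.

For $s\in(a,b)$, let $c=\phi(s)<s$ and $g(v)=(v-c)D(v)$. The function $g$ is locally absolutely continuous on $(-\infty,b]$. Its derivative is $1$ for $v<a$, and $f(v)\,(c-\phi(v))$ almost everywhere on $(a,b)$. Since $\phi$ is non-decreasing, $g$ is maximized at $s$, where it is positive. Hence $1/D(v)\ge (v-c)/g(s)$ for all $v$, with equality at $s$.

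(ii) The slopes of $H$ start at zero and do not decrease. So $1/H$, extended by zero, is a demand curve whose only atom is at $b$. Its support is $[a,b]$, where $a$ is the last point at which $H=1$. On a piece of $(a,b)$ where $H$ has slope $\beta>0$, the density is $\beta/H^2$ and the virtual value is $v-H(v)/\beta$. This is constant along the piece. At a breakpoint, where we use the right slope, $\beta$ increases and so does the virtual value. ∎

**Proof of Lemma 2.** Take $v$ between consecutive points of $J$, as in (3.1). If $\mathcal C=\mathcal G$, then $W(v)\ge W(s')\ge q'=L_J(v)$. If $\mathcal C=\mathcal F$, then
$$
\frac1{W(v)}\le\frac{\theta}{W(s)}+\frac{1-\theta}{W(s')}\le\frac\theta q+\frac{1-\theta}{q'}=\frac1{L_J(v)}. \qquad ∎
$$

### A.1 Proof of Proposition 1

Fix $F\in\mathcal C(\mathcal I)$. The curve $D_r$ passes through the data by construction, so for (ii) we only need to check membership in $\mathcal C$.

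*Case $\mathcal C=\mathcal G$.* Part (i) follows from the monotonicity of $D_F$. Part (ii) holds because $D_r$ is a non-increasing, left-continuous step function going from $1$ to $0$.

*Case $\mathcal C=\mathcal F$.* The function $H=1/D_F$ is convex by Lemma 1(i). Consider the polygonal line whose vertices are $(\underline v-1,1)$ and the points $(s,1/q)$ with $(s,q)\in\mathcal I\cup\{(r,U(r))\}$ and $q>0$. It is the graph of $1/D_r$ from $\underline v$ to its last vertex, after which $D_r=0$. By Lemma 1(ii), part (ii) follows if this polygon is convex.

All its vertices, except possibly one at $r$, lie on the graph of $H$. If $r$ is one of the $p_i$ or if $U(r)=0$, then $D_F(r)=U(r)$. There is then no exceptional vertex, and both claims hold.

Otherwise, $r\in(p_k,p_{k+1})$ with $q_k>0$. Put $h=1/U(r)$. A convex function lies above the extensions of its chords, so $H(r)$ is at least each term of the maximum in (3.2). Thus $h\le H(r)$, which is (i).

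A polygon is convex when each triple of consecutive vertices is. Only the triples containing $(r,h)$ need checking.

- If $(r,h)$ is the middle vertex, it must lie on or below the chord joining the other two. This follows from $h\le H(r)$.
- If it is the last or first vertex, it must lie on or above the line through the other two. That line is $\ell_{k-1}$ or $\ell_{k+1}$, so this follows from (3.2). ∎

### A.2 Proof of Theorem 1

Let $F\in\mathcal C(\mathcal I)$, and choose an optimal price $r$ of $F$ with $D_F(r)>0$. Any optimal price will do if $\mathrm{opt}(F)>0$, and $r=\underline v$ will do otherwise. Then $r\in\mathcal S(\mathcal I)$, and $t=U(r)/D_F(r)\ge1$ by Proposition 1(i).

The function $W=tD_F$ is non-increasing. When $\mathcal C=\mathcal F$, its reciprocal is convex by Lemma 1(i). Moreover, $W(p_i)=tq_i\ge q_i$ for all $i$, and $W(r)=U(r)$. Lemma 2 therefore gives $D_r\le tD_F$. For every price $p$, it follows that
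$$
pD_r(p)\;\le\; t\,pD_F(p)\;\le\; t\,rD_F(r)\;=\;rD_r(r).
$$
The whole chain shows that $\mathrm{opt}(F_r)=t\cdot\mathrm{opt}(F)$. Integrating the first inequality gives $\mathrm{Rev}(\Psi,F_r)\le t\cdot\mathrm{Rev}(\Psi,F)$. This proves (3.5).

Consequently $\mathrm{Ratio}(\Psi,F_r)\le\mathrm{Ratio}(\Psi,F)$, so the right side of (3.4) is at most the left side. The opposite inequality holds because every $F_r$ is feasible, by Proposition 1(ii). ∎

### A.3 Proof of Corollaries 1 and 2

**Proof of Corollary 1.** Let $M$ be the supremum over $r\in\mathcal S(\mathcal I)$. Since $\lambda\ge\eta$, $\mathrm{Ratio}(\Psi,F_r)\ge\eta$ and $\mathrm{opt}(F_r)\le\overline v$, we have
$$
R_\lambda(\Psi,F_r)\ge-\overline v\,\bigl(\mathrm{Ratio}(\Psi,F_r)-\eta\bigr).
$$
So $M\ge0$ by (3.4). For any feasible $F$, (3.5) now gives $R_\lambda(\Psi,F)\le R_\lambda(\Psi,F_r)/t\le M/t\le M$. The opposite inequality holds because every $F_r$ is feasible. ∎

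**Proof of Corollary 2.** If $r$ is optimal for a feasible $F$, then $rU(r)\ge rD_F(r)\ge p_iq_i$ for all $i$.

Conversely, suppose that $rU(r)\ge\max_ip_iq_i$, and take $\rho>rU(r)$. The function $W(v)=1/\max\{1,v/\rho\}$ satisfies the hypotheses of Lemma 2 with $J=\mathcal I\cup\{(r,U(r))\}$. Hence $vD_r(v)\le\rho$ for all $v$. Letting $\rho\downarrow rU(r)=rD_r(r)$ shows that $r$ is optimal for the feasible distribution $F_r$. ∎

## Appendix B: Correspondence with the Notation of BBM

This appendix is not used in the proofs above. It confirms that (3.4) is the statement made by BBM.

**Envelopes.** BBM work with $1-F$, whose left limits give our demand curves, and with the transform $\Gamma^{-1}(q)=1/q-1$. Their curve $\overline G_{\mathcal F,j}$ is therefore $1/\ell_j$, and their lower envelope corresponds to (3.1).

Their regular upper envelope is $\min\{1/\ell_{k-1},1/\ell_{k+1}\}$, with the second branch left out near the terminal zero rate. Formula (3.2) also discards that branch whenever it involves a zero rate or $\ell_{k+1}(r)\le0$, since it then provides no valid bound. By Proposition 1, this reading is the one under which the upper envelope is the largest feasible demand, as BBM require.

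**Observed prices.** BBM add the point $(r,U(r-))$ rather than $(r,U(r))$. The two differ only if $r=p_i$ for some $i\ge1$ and $u=U(p_i-)>q_i$. Their augmented set then has two rates at one price. We have kept the observed rate, so that the candidate is feasible.

One could instead use the distribution $\widetilde F$ whose demand curve $\widetilde D$ interpolates from $(p_{i-1},q_{i-1})$ to $(p_i,u)$ and equals $L_{\mathcal I}$ outside $(p_{i-1},p_i]$. Theorem 1 and Corollary 1 remain true with $\widetilde F$ in place of $F_{p_i}$, as we now check.

If the proof of Theorem 1 selects $r=p_i$, take $t=u/q_i$. The proof of Lemma 2 works interval by interval and gives $\widetilde D\le tD_F$, with equality at $p_i$. So (3.5) holds for $\widetilde F$.

For the opposite direction, let $r\uparrow p_i$. Then $D_r\to\widetilde D$ at every price other than $p_i$, while $D_r(p_i)=q_i<u$. Bounded convergence and the left-continuity of $\widetilde D$ give
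$$
\limsup_{r\uparrow p_i}\mathrm{Rev}(\Psi,F_r)\le\mathrm{Rev}(\Psi,\widetilde F),
\qquad
\liminf_{r\uparrow p_i}\mathrm{opt}(F_r)\ge\mathrm{opt}(\widetilde F)>0 .
$$
Each $F_r$ is feasible. Hence the ratio of $\widetilde F$ is at least the worst-case ratio over $\mathcal C(\mathcal I)$, and its regret is at most the worst-case regret.
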